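# Near-Optimal Matrix Mechanisms via Joint Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable matrix mechanisms release unbiased, differentially private answers to queries that each use a few attributes of a high-dimensional dataset. He et al. recently proved that their mechanism, QuerySmasher, has the least weighted sum squared error among mechanisms that respect residual spaces and whose privacy cost is the sum of the costs of their parts.

In this paper, we remove both restrictions and compare against *all* Gaussian matrix mechanisms. Suppose each query uses at most $\ell\ge2$ attributes, each with at most $d$ values. We show that the worst-case approximation ratio of QuerySmasher lies between $(d-1)^\ell$ and $d^\ell$. We present QueryWelder, a polynomial-time mechanism that is never less accurate than QuerySmasher and has ratio $O_\ell(d^{\ell-1}/\log d)$ on every workload. Unless P = NP, this ratio is optimal up to a factor depending only on $\ell$. For fixed $\ell$ and $d$, QueryWelder achieves ratio $1+\varepsilon$ in polynomial time on dense workloads and on all workloads whose attribute graph excludes a fixed minor.

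## 1 Introduction

Statistical agencies publish large collections of counts computed from confidential records. A record may have many attributes, while a typical count involves only two or three. Matrix mechanisms [2] protect such releases by measuring a set of strategy queries with noise and estimating the requested counts from those measurements. The estimates are unbiased, and their variances are known in advance.

The best matrix mechanism is the solution of a semidefinite program [3], but the program is exponentially large in the number of attributes. Scalable methods therefore restrict the strategy. Examples are HDMM [4], ResidualPlanner (RP) [5], ResidualPlanner+ (RP+) [6], and Weighted Fourier Factorizations (WFF) [7].

He et al. [1] unified the last three methods. Their main theorem says that QuerySmasher is at least as accurate as every mechanism that is *splittable* and *respects residual spaces* (see Section 3). It does not say how much these conditions cost, or whether an efficient algorithm can recover the loss.

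We answer both questions with a mechanism called QueryWelder. Its main idea is that a single record usually cannot be the worst case for all marginals at once, and that a convex relaxation can certify this. Our contributions are as follows.

- **A larger class of competitors.** At level $r\ge\ell$, QueryWelder dominates every splittable mechanism built from marginals on at most $r$ attributes, with no condition on residual spaces. In particular, it dominates QuerySmasher.
- **The optimal worst-case ratio.** At level $\ell$, its error is within $O_\ell(d^{\ell-1}/\log d)$ of the best matrix mechanism, and we prove matching NP-hardness. We also give a bound with small constants. For two-way queries this bound is $d+5$, whereas the ratio of QuerySmasher can approach $(d-1)^2$.
- **Approximation schemes.** For fixed $\ell$ and $d$, a constant level gives ratio $1+\varepsilon$ on two classes. One consists of arbitrarily weighted queries on a minor-free attribute graph, such as a planar graph or a graph of bounded treewidth. The other consists of dense workloads, such as all $\ell$-way range or prefix queries.

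Sections 2 and 3 give notation and background, and Section 4 discusses related work. Section 5 explains the idea of QueryWelder, Section 6 defines it, and Section 7 states the accuracy results. Section 8 concludes. Full proofs are in the appendix.

## 2 Notation

**Data.** There are $k$ attributes. Attribute $i$ has a domain $\mathcal X_i$ of size $d_i\le d$, where $d\ge2$. A record is an element $x\in\mathcal X=\prod_i\mathcal X_i$, and a dataset $\mathcal D$ is a multiset of records. For $A\subseteq[k]$, the restriction of $x$ to $A$ is $x_A\in\mathcal X_A$.

**Linear Queries.** A query $q$ has a *scope* $S_q\subseteq[k]$ and is given as a table of values on $\mathcal X_{S_q}$. Its answer is $\sum_{x\in\mathcal D}q(x_{S_q})$. A workload has $m$ weighted queries with $|S_q|\le\ell$, where $2\le\ell\le k$. We represent it by the function
$$W:\mathcal X\to\mathbb R^m,\qquad W(x)=\big(\sqrt{\mathrm{weight}(q)}\;q(x)\big)_q .$$
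We identify such a function with the matrix whose columns are its values, and call its coordinates *rows*. The *attribute graph* joins two attributes when some scope contains both.

**Residuals.** Let $\nu$ be a product distribution on $\mathcal X$, and let $E_i$ average over $x_i$ under $\nu$. The Hoeffding components of $W$ are
$$W^\nu_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,W,\qquad T\subseteq[k].$$
They sum to $W$, and $\mathbb E_\nu[W^\nu_T(W^\nu_{T'})^\top]=0$ for $T\ne T'$. The component $W^\nu_T$ depends only on $x_T$, and its row $q$ vanishes unless $T\subseteq S_q$. For uniform $\nu$ we write $W_T$. This is the projection onto the *residual space* of $T$ [5], and is the subworkload for $T$ in [1].

| Symbol | Meaning |
|---|---|
| $k,\ m$ | numbers of attributes and queries |
| $d,\ \ell$ | bounds on domain size and scope size |
| $r$ | level of QueryWelder |
| $\mathcal L_{\rm opt}$ | error of the best matrix mechanism |
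| $\mathcal L_{\rm QS}$ | error of QuerySmasher with optimal solvers |
| $\mathcal L_r$ | error of QueryWelder at level $r$ |

## 3 Background

**Differential Privacy.** Neighboring datasets differ by the addition or removal of one record. Given a strategy $B:\mathcal X\to\mathbb R^p$, a Gaussian linear mechanism releases
$$z=\sum_{x\in\mathcal D}B(x)+N(0,I).$$
Correlated noise reduces to this form by a linear change of coordinates. The *privacy cost* is $\max_x\|B(x)\|^2$, and cost $\beta$ implies $\sqrt\beta$-Gaussian differential privacy [8].

**Matrix Mechanisms.** A matrix mechanism chooses a factorization $W=LB$ and reports $Lz$. Its weighted sum squared error is $\|L\|_F^2$. All errors scale as $1/\beta$, so we set $\beta=1$. For a vector-valued function $F$, put
$$\gamma(F)=\min_{F=LB}\ \|L\|_F\,\max_x\|B(x)\| .$$
Then $\mathcal L_{\rm opt}=\gamma(W)^2$. The strategy in this minimum may use all $k$ attributes jointly.

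**QuerySmasher.** A matrix mechanism made of several Gaussian linear mechanisms is *splittable* if their individual privacy costs sum to the budget. It *respects residual spaces* if the strategy queries of each component lie in one residual space. QuerySmasher solves each $W_T$ optimally and divides the budget optimally, which gives
$$\mathcal L_{\rm QS}=\Big(\sum_T\gamma(W_T)\Big)^2 .$$
He et al. [1, Section 7] prove that every splittable mechanism that respects residual spaces has error at least $\mathcal L_{\rm QS}$.

## 4 Related Work

The closest work is [1]. Optimality among all matrix mechanisms is known for weighted marginals [5] and circular product queries [7]. For marginals with prefix predicates, WFF is optimal up to lower-order terms as the numerical domains grow [7]. These results use the special form of the queries, while our query tables are arbitrary.

Nikolov and Tang [9] optimize Gaussian noise over large domains, given an approximate oracle for quadratic maximization. They supply such oracles for zonotopes and several norm balls. Our lower bounds on $\gamma$ use the trace-norm duality found in [9, 10]. Dwork, Nikolov and Talwar [11] use convex relaxations to release marginals with a biased projection mechanism. Exact computation of the sensitivity or maximum overlap of a query set is known to be NP-hard [12, 13].

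We borrow several tools from constraint satisfaction problems (CSPs).

- Our certificate is the Sherali–Adams relaxation [14] with one semidefinite constraint.
- The ratio $d^{\ell-1}/\log d$ for Max-CSP is due to Kindler, Kolla and Trevisan [15] for $\ell=2$, and to Manurangsi, Nakkiran and Trevisan [16] in general. Lemma 4 is a pointwise form of their guarantee, and the corresponding hardness comes from [16, 17].
- Conditioning to reduce correlation is due to [18, 19], and was applied to dense CSPs in [20].
- Romero, Wrochna and Živný [21] give Sherali–Adams approximation schemes for both dense and minor-free CSPs. The graph decompositions we use are from [22, 23].

These tools approximate a sum of local terms, such as the privacy cost of one fixed local strategy. The quantity $\gamma(W)$ is not such a sum, because a global strategy can exploit correlations between distant queries. Controlling that advantage is the main new step here (Lemma 3 and Appendices B.3 and B.4).

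## 5 Overview of QueryWelder

Suppose we measure a strategy $B_A$ on each of several marginals $A$. The true privacy cost is
$$\max_x\sum_A\|B_A(x_A)\|^2 .$$
A splittable mechanism pays $\sum_A\max_{x_A}\|B_A(x_A)\|^2$. It therefore pays for a record whose attributes may take different values in different marginals. QueryWelder requires the worst cases in different marginals to be consistent with one another, as probability distributions. It has three steps.

1. Write the workload as a sum of pieces, each using at most $r$ attributes. The pieces are optimization variables and need not be orthogonal.
2. Choose the pieces and their strategies together, subject to one certified bound on the total privacy cost.
3. Measure the strategies and add up the reconstructed pieces.

## 6 The QueryWelder Algorithm

### 6.1 The Overall Algorithm

> **Algorithm 1: QueryWelder.** Input: $\mathcal D$, $W$, and a level $r\ge\ell$.
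>
> 1. Solve Program (1) below to obtain $(Y_A,F_A,V_A)$ for $|A|\le r$.
> 2. Set $B_A=V_A^{1/2}$ and $L_A=F_AB_A^\dagger$.
> 3. Measure $z_A=\sum_{x\in\mathcal D}B_A(x_A)+N(0,I)$, independently for each $A$.
> 4. Return $\sum_AL_Az_A$. Its variances are the diagonal entries of $\sum_AL_AL_A^\top$.

Only Line 3 reads the data. Dividing row $q$ by $\sqrt{\mathrm{weight}(q)}$ gives the unweighted answer.

### 6.2 Certifying the Privacy Cost

**Definition 1.** A *level-$r$ pseudo-distribution* $\mu$ assigns a probability distribution $\mu_A$ on $\mathcal X_A$ to each $A\subseteq[k]$ with $|A|\le r$, such that:

- if $A'\subseteq A$, then $\mu_{A'}$ is the marginal of $\mu_A$;
- the matrix indexed by attribute–value pairs, with entries $\mu(x_i=a,\,x_j=b)$, is positive semidefinite.

These objects form a compact convex set $\mathcal P_r$. It contains the marginals of every true distribution on $\mathcal X$, and for $r\ge k$ it contains nothing else.

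### 6.3 Optimizing the Strategy

For each $|A|\le r$, let $F_A$ be an $m\times|\mathcal X_A|$ matrix. QueryWelder solves
$$
\begin{aligned}
\mathcal L_r=\min\ &\sum_A\operatorname{tr}Y_A\\
\text{s.t. }&\begin{pmatrix}Y_A&F_A\\F_A^\top&V_A\end{pmatrix}\succeq0\quad\text{for all }A,\\
&\sum_AF_A(x_A)=W(x)\quad\text{for all }x,\\
&\max_{\mu\in\mathcal P_r}\sum_A\mathbb E_{\mu_A}V_A[x_A,x_A]\le1 .
\end{aligned}\tag{1}
$$

The second constraint is equivalent to equality of the residual components for $|T|\le r$, so it amounts to $m(kd)^{O(r)}$ linear equations. The third constraint is convex, and is evaluated by a semidefinite program of size $(kd)^{O(r)}$. Thus, for fixed $r$, the ellipsoid method [24] solves (1) within a factor $1+\delta$ in time polynomial in the input size and $\log(1/\delta)$. As in [1], we state the guarantees for exact solutions.

**Theorem 1.** *Algorithm 1 is unbiased, has privacy cost at most 1, and has error $\mathcal L_r$.*

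*Proof.* By the Schur complement, $F_A=L_AB_A$ and $L_AL_A^\top\preceq Y_A$, with equality at an optimum. This gives unbiasedness and the error. For privacy, apply the last constraint of (1) to the point mass at each record. ∎

The value $\mathcal L_r$ is nonincreasing in $r$, and equals $\mathcal L_{\rm opt}$ for $r\ge k$. We analyze it through a dual form. For a distribution $\pi$, define
$$\|F\|_\pi=\operatorname{tr}\big[(\mathbb E_\pi FF^\top)^{1/2}\big].$$
This is the trace norm of the matrix with columns $\sqrt{\pi(x)}F(x)$. It depends only on the marginal of $\pi$ on the attributes used by $F$. Hence $\|F\|_\mu$ makes sense for $\mu\in\mathcal P_r$ whenever $F$ uses at most $r$ attributes.

**Lemma 1.** *Let $\Psi_\mu(F)$ be the infimum of $\sum_A\|F_A\|_\mu$ over all decompositions $F(x)=\sum_{|A|\le r}F_A(x_A)$. Then $\Psi_\mu$ is subadditive, and*
$$\sqrt{\mathcal L_r}=\max_{\mu\in\mathcal P_r}\Psi_\mu(W).$$

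## 7 Accuracy of QueryWelder

We first define density, which says that no scope carries much more than its share of the workload. Let $W[S]$ be $W$ with all rows set to zero except those whose scope is exactly $S$, and put $b_S=\max_x\|W[S](x)\|$.

**Definition 2.** A workload is *$\Delta$-dense* if $b_S\le\Delta k^{-|S|}\sqrt{\mathcal L_{\rm QS}}$ for every $S$.

**Example 1.** Suppose that $b_S\le b$ for all $S$, and that a fraction $c$ of the $\ell$-sets satisfy $\gamma(W_S)\ge cb$. Then $\sqrt{\mathcal L_{\rm QS}}\ge c^2b(k/\ell)^\ell$, so the workload is $(\ell^\ell/c^2)$-dense. For fixed $d$ and $\ell$, this covers the synthetic marginal, prefix, range, circular, affine and absolute-difference workloads of [1], and their mixed workload. In each case $\Delta$ is independent of $k$.

**Example 2.** On $\{\pm1\}^2$, the single query $(1+x_1+x_2-x_1x_2)/2$ takes the values $\pm1$, so $\mathcal L_{\rm opt}=1$. Each of its four residual pieces has $\gamma=1/2$, so $\mathcal L_{\rm QS}=4$. Thus QuerySmasher can be suboptimal even when the attribute graph is one edge.

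In general the loss is much larger.

**Theorem 2.** *Every workload satisfies $\mathcal L_{\rm QS}\le d^\ell\mathcal L_{\rm opt}$. For all fixed $\ell,d\ge2$, there are $\ell^\ell$-dense workloads with*
$$\mathcal L_{\rm QS}\ge(1-o(1))(d-1)^\ell\,\mathcal L_{\rm opt}\qquad\text{as }k\to\infty .$$

By [1], the lower bound applies to every splittable mechanism that respects residual spaces, including RP+ and WFF. Our main result is the following.

**Theorem 3.** *Let each query use at most $\ell$ attributes, each with at most $d$ values.*

1. *For every $r\ge\ell$, $\mathcal L_r$ is at most the error of every splittable matrix mechanism whose components each use at most $r$ attributes. In particular, $\mathcal L_r\le\mathcal L_{\rm QS}$.*
2. *For every $r\ge\ell$ and every workload,*
$$\mathcal L_r\le\min\left\{1+\sum_{j=1}^{\ell}\binom\ell j\frac\ell j\,d^{\,j-1},\ \ 392\cdot1152^\ell\,\frac{d^{\ell-1}}{\ln d}\right\}\mathcal L_{\rm opt}.$$
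3. *For every graph $J$ and $\varepsilon>0$, there is an $r=r(J,\ell,d,\varepsilon)$ such that $\mathcal L_r\le(1+\varepsilon)\mathcal L_{\rm opt}$ whenever the attribute graph has no $J$-minor.*
4. *For every $\Delta$ and $\varepsilon>0$, there is an $r=r(\Delta,\ell,d,\varepsilon)$ such that $\mathcal L_r\le(1+\varepsilon)\mathcal L_{\rm opt}$ for every $\Delta$-dense workload.*

*None of these ratios or levels depends on the number of attributes or queries.*

The first expression in part 2 is $d^{\ell-1}+O_\ell(d^{\ell-2})$, and equals $d+5$ for $\ell=2$. For two-way queries with $d=40$, the ratio of QueryWelder is therefore at most 45, while that of QuerySmasher can exceed 1500.

*Proof sketch* (the full proof is in Appendix B). Part 1 holds because the competitor is feasible for (1). For the other parts, we fix $\mu$ in Lemma 1 and build a true distribution on records that forces $\gamma(W)$ to be comparably large.

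For part 2, we round $\mu$ and then separate the residual spaces by resampling attributes at a random rate. For parts 3 and 4, even a constant loss in this separation is too much. There we center groups of queries at conditional means determined by $\mu$. The centered pieces contribute almost additively to the trace norm. The subtracted means have low rank, which makes them cheap to measure. ∎

The ratio in part 2 has the best possible dependence on $d$. In particular, parts 3 and 4 cannot be extended to all workloads.

**Theorem 4.** *For each $\ell\ge2$ there is a $c_\ell>0$ such that the following holds for every sufficiently large fixed $d$. Suppose a polynomial-time algorithm returns, for every workload, a matrix mechanism of privacy cost at most 1 together with its query variances. If its error is always at most*
$$c_\ell\,\frac{d^{\ell-1}}{\ln d}\,\mathcal L_{\rm opt},$$
*then P = NP.*

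*Proof sketch* (the full proof is in Appendix B.5). We turn CSP constraints into queries and multiply them by signs that make them orthogonal. The least achievable maximum variance is then within a constant factor of the CSP optimum. Multiplicative weights estimates this variance by repeated calls to the assumed algorithm. ∎

## 8 Conclusions and Future Work

Joint privacy accounting yields a matrix mechanism that dominates QuerySmasher and, for each fixed $\ell$, attains the best polynomial-time approximation ratio up to a constant. It also yields approximation schemes for minor-free and dense workloads.

Our results are theoretical, and we report no experiments. Program (1) couples all marginals, so it costs more to solve than the independent subproblems of QuerySmasher. The levels needed for ratio $1+\varepsilon$ are large, and we have not optimized the dependence on $\ell$. Faster solvers and smaller levels are natural next steps.

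## A Proofs from Section 6

We use five standard facts about the trace norm.

**(F1)** If the values of $F$ span a space of dimension at most $n$, then
$$(\mathbb E_\pi\|F\|^2)^{1/2}\le\|F\|_\pi\le(n\,\mathbb E_\pi\|F\|^2)^{1/2}.$$
If $\pi\le\kappa\pi'$ pointwise on the attributes used by $F$, then $\|F\|_\pi\le\sqrt\kappa\,\|F\|_{\pi'}$.

**(F2)** We have
$$\|F\|_\pi=\inf_{F=LB}\tfrac12\big(\|L\|_F^2+\mathbb E_\pi\|B\|^2\big)\le\gamma(F).$$
This is the variational formula for the trace norm. Columns of probability zero are handled by appending an arbitrarily small multiple of the identity to $L$.

**(F3)** The *witness* of $F$ under $\pi$ is $\xi=\big((\mathbb E_\pi FF^\top)^{1/2}\big)^\dagger F$. It satisfies $\mathbb E_\pi\langle\xi,F\rangle=\|F\|_\pi$. The matrix $\mathbb E_\pi\xi\xi^\top$ is an orthogonal projection supported on the nonzero rows of $F$.

**(F4)** If $\xi\in\mathbb R^m$ and $x\in\mathcal X$ are jointly distributed with $\mathbb E\xi\xi^\top\preceq KI$, then $\mathbb E\langle\xi,W(x)\rangle\le\sqrt K\gamma(W)$. Indeed, for $W=LB$,
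$$\mathbb E\langle L^\top\xi,B(x)\rangle\le\sqrt K\,\|L\|_F\max_x\|B(x)\|.$$

**(F5)** If $\mathbb E_\pi FG^\top=0$ and every value of $F$ is orthogonal to every value of $G$, then $\|F+G\|_\pi=\|F\|_\pi+\|G\|_\pi$.

*Proof of Lemma 1.* Subadditivity follows by adding decompositions. Let $\mathcal K$ be the convex set defined by the first two constraints of (1). It is invariant under $(Y,F,V)\mapsto(tY,F,V/t)$ for $t>0$. Optimizing over $t$ gives
$$\sqrt{\mathcal L_r}=\inf_{\mathcal K}\ \max_{\mu\in\mathcal P_r}\ \frac12\sum_A\big(\operatorname{tr}Y_A+\mathbb E_{\mu_A}V_A[x_A,x_A]\big).$$
The objective is affine in each argument, and $\mathcal P_r$ is compact and convex. The minimax theorem therefore lets us exchange the infimum and the maximum. For fixed $\mu$ and $F_A$, the infimum of the $A$-term over $Y_A,V_A$ is $\|F_A\|_\mu$, by the Schur complement and (F2). ∎

## B Proofs from Section 7

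Throughout, $D=d^\ell$.

### B.1 The Ratio of QuerySmasher

**Lemma 2.** *Let $\nu$ be a product distribution. Let $K_T\ge0$ satisfy $\sum_{T\subseteq S_q}K_T\le K$ for every query $q$. Then*
$$\sum_T\sqrt{K_T}\,\|W^\nu_T\|_\nu\le\sqrt K\,\gamma(W).$$

*Proof.* Let $\xi_T$ be the witness of $W^\nu_T$ under $\nu$, and let $\xi=\sum_T\sqrt{K_T}\,\xi_T$. Let $\Pi_T$ be the diagonal projection onto the rows with $T\subseteq S_q$. By orthogonality of the components and (F3),
$$\mathbb E\xi\xi^\top\preceq\sum_TK_T\Pi_T\preceq KI,\qquad\mathbb E\langle\xi,W\rangle=\sum_T\sqrt{K_T}\,\|W^\nu_T\|_\nu .$$
Now apply (F4). ∎

*Proof of Theorem 2.* Put $n_T=\prod_{i\in T}(d_i-1)$, and let $a_T(W)^2$ be the mean of $\|W_T\|^2$ under the uniform distribution.

The residual space of $T$ has a product orthonormal basis whose squared values sum to $n_T$ at every point. Using this basis as the strategy gives $\gamma(W_T)\le\sqrt{n_T}\,a_T(W)$. Since $\sum_{T\subseteq S_q}n_T\le D$, Lemma 2 and (F1) give
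$$\sqrt{\mathcal L_{\rm QS}}=\sum_T\gamma(W_T)\le\sum_T\sqrt{n_T}\,a_T(W)\le\sqrt D\,\gamma(W).\tag{2}$$

For the lower bound, let every $d_i=d$. For each of the $N=\binom k\ell$ sets $S$ of size $\ell$, take the unit-weight query
$$q_S(x)=\prod_{i\in S}\big(\mathbf 1[x_i=a_{S,i}]-1/d\big),$$
where the values $a_{S,i}$ are independent and uniform. This query lies in the residual space of $S$, and its largest absolute value is $(1-1/d)^\ell$. Hence $\mathcal L_{\rm QS}=N^2(1-1/d)^{2\ell}$. Also $b_S=\sqrt{\mathcal L_{\rm QS}}/N$, so the workload is $\ell^\ell$-dense.

For fixed $x$, the variables $q_S(x)^2\in[0,1]$ are independent with mean $\sigma=((d-1)/d^2)^\ell$. By Hoeffding's inequality and a union bound over the $d^k$ records, some choice of the $a_{S,i}$ satisfies
$$\max_x\sum_Sq_S(x)^2\le N\sigma+\sqrt{Nk\ln d}=(1+o(1))N\sigma .$$
Here we used $N/k\to\infty$. The factorization $L=I$, $B=W$ gives $\mathcal L_{\rm opt}\le(1+o(1))N^2\sigma$. Finally, $(1-1/d)^{2\ell}/\sigma=(d-1)^\ell$. ∎

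### B.2 Arbitrary Workloads

*Proof of Theorem 3, part 1.* Stack the competitor's components that use the same attribute set $A$, so that $W=\sum_AL_AB_A$. Set $Y_A=L_AL_A^\top$, $F_A=L_AB_A$ and $V_A=B_A^\top B_A$. An expectation is at most a maximum, so splittability implies the last constraint of (1). This point is therefore feasible, and its objective value is the competitor's error. ∎

Part 2 needs two more lemmas. The first separates the residual spaces under an arbitrary distribution, at a cost independent of $d$. It uses interpolation in a resampling rate, a device familiar from decoupling inequalities.

**Lemma 3.** *For every distribution $\pi$ on $\mathcal X$,*
$$\sum_T\|W_T\|_\pi\le24^\ell\gamma(W).$$

*Proof.* For $j=0,\dots,\ell$, put $\lambda_j=(\ell+j)/(3\ell)\in[1/3,2/3]$ and $c_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. Lagrange interpolation at zero gives
$$\sum_jc_j\lambda_j^t=\mathbf 1[t=0]\qquad(0\le t\le\ell).\tag{3}$$
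We have $|c_j|\le\binom{2\ell}\ell\binom\ell j$, so $C=\sum_j|c_j|\le8^\ell$.

Draw $y\sim\pi$, and independently draw $j$ with probability $|c_j|/C$. Write $\lambda=\lambda_j$, and draw independent bits $b_i$ with mean $\lambda$. Set $x_i=y_i$ if $b_i=1$, and otherwise draw $x_i$ uniformly and independently. Each $W_U$ is centered in every attribute of $U$, so
$$\mathbb E[W(x)\mid y,j,b]=\sum_U\Big(\prod_{i\in U}b_i\Big)W_U(y).$$

Let $\xi_T$ be the witness of $W_T$ under $\pi$, and define
$$\phi_T=\prod_{i\in T}\frac{b_i-\lambda}{\lambda(1-\lambda)},\qquad\xi=C\operatorname{sign}(c_j)\sum_T\phi_T\,\xi_T(y).$$
Given $j$, the mean of $\phi_T\prod_{i\in U}b_i$ is $\lambda^{|U\setminus T|}$ if $T\subseteq U$, and is zero otherwise. By (3), averaging over $j$ leaves only the terms with $T=U$. Thus
$$\mathbb E\langle\xi,W(x)\rangle=\sum_T\|W_T\|_\pi .$$

Given $j$ and $y$, the $\phi_T$ are orthogonal, with second moments at most $(9/2)^\ell$ for $|T|\le\ell$. With $\Pi_T$ as in Lemma 2,
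$$\mathbb E\xi\xi^\top\preceq64^\ell(9/2)^\ell\sum_T\Pi_T\preceq576^\ell I.$$
Now apply (F4). ∎

**Lemma 4** (cf. [15, 16]). *For every $\mu\in\mathcal P_r$ there is a distribution $\pi$ on $\mathcal X$ such that $\mu_T\le\kappa\pi_T$ pointwise for all $|T|\le\ell$, where $\kappa=392\cdot2^\ell d^{\ell-1}/\ln d$.*

*Proof.* Choose vectors with $\langle v_{ia},v_{jb}\rangle=\mu(x_i=a,x_j=b)$. Let $u_{ia}=v_{ia}/\|v_{ia}\|$ if $0<\mu_i(a)\le d^{-1/2}$, and let $u_{ia}=0$ otherwise. For each $i$, the nonzero $u_{ia}$ are orthonormal.

Put $p_{ia}=\mu_i(a)+1/d$ and $\tau=(\ln d)/8$. For a standard Gaussian vector $g$, define
$$Z_{ia}=p_{ia}\exp\big(\sqrt\tau\langle g,u_{ia}\rangle-\tau\|u_{ia}\|^2/2\big),\qquad Z_i=\sum_aZ_{ia}.$$
Given $g$, independently set $y_i=a$ with probability $Z_{ia}/Z_i$.

Fix $i\ne j$ and values $a,b$ with $z=\mu_{ij}(a,b)>0$. Then
$$\mathbb E[Z_{ia}Z_{jb}]=p_{ia}p_{jb}\,e^{\tau\langle u_{ia},u_{jb}\rangle}\ge\tau z/d.$$
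To see the inequality, first suppose both $u$-vectors are nonzero. Their inner product is at least $z/\sqrt{p_{ia}p_{jb}}$, and we use $e^t\ge t$ and $p_{ia},p_{jb}\ge1/d$. Otherwise one marginal exceeds $d^{-1/2}$ and the other is at least $z$. The product is then at least $zd^{-1/2}\ge\tau z/d$.

Let $\mathbb E'$ be expectation under the law of $g$ reweighted in proportion to $Z_{ia}Z_{jb}$. This law is $N(\sqrt\tau\,w,I)$, where $w=u_{ia}+u_{jb}$. Hence $\mathbb E'Z_i=\sum_cp_{ic}e^{s_c}$, where $s_c=\tau\langle u_{ic},w\rangle$.

We have $s_c\le2\tau$, so $e^{s_c}\le e+s_c^2e^{2\tau}$. Also $\sum_cs_c^2\le4\tau^2$ and $\sum_cp_{ic}\le2$. If $s_c\ne0$, then $p_{ic}\le2d^{-1/2}=2e^{-4\tau}$. Therefore
$$\mathbb E'Z_i\le2e+8\tau^2e^{-2\tau}<7,$$
and the same holds for $Z_j$. The function $1/(st)$ is convex for $s,t>0$, so Jensen's inequality gives
$$\Pr[y_i=a,y_j=b]=\mathbb E[Z_{ia}Z_{jb}]\ \mathbb E'\frac1{Z_iZ_j}\ge\frac{\ln d}{392\,d}\,\mu_{ij}(a,b).\tag{4}$$

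Independently keep each $y_i$ with probability $1/2$, and otherwise replace it by a uniform value. Let $\pi$ be the resulting law. For $2\le|T|\le\ell$, choose distinct $i,j\in T$. Consider the event that these two attributes are kept and the rest of $T$ is replaced. It shows that
$$\pi_T(x_T)\ge2^{-\ell}d^{-(\ell-2)}\frac{\ln d}{392\,d}\,\mu_{ij}(x_i,x_j)\ge\mu_T(x_T)/\kappa .$$
The case $|T|<2$ follows by marginalizing a pair. ∎

*Proof of Theorem 3, part 2.* Fix $\mu\in\mathcal P_r$. With $\pi$ from Lemma 4, (F1) and Lemma 3 give
$$\Psi_\mu(W)\le\sum_T\|W_T\|_\mu\le\sqrt\kappa\sum_T\|W_T\|_\pi\le24^\ell\sqrt\kappa\,\gamma(W).$$
By Lemma 1, this proves the second bound.

For the first bound, let $\nu$ be the product distribution with $\nu_i(a)=(1-1/\ell)/d_i+\mu_i(a)/\ell$. Fix $T$ with $|T|=j\in\{1,\dots,\ell\}$, and put $z=\mu_T(x_T)$. For each $i\in T$, the weighted AM–GM inequality gives
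$$\nu_i(x_i)\ge\Big(1-\frac1j\Big)\frac1d+\frac1j\cdot\frac{jz}\ell\ge d^{-(1-1/j)}\Big(\frac{jz}\ell\Big)^{1/j}.$$
Multiplying over $i\in T$ gives $\mu_T\le K_T\nu_T$, where $K_T=(\ell/j)d^{j-1}$. Set $K_\emptyset=1$. Then
$$\Psi_\mu(W)\le\sum_T\|W^\nu_T\|_\mu\le\sum_T\sqrt{K_T}\,\|W^\nu_T\|_\nu .$$
Lemmas 2 and 1 finish the proof. ∎

### B.3 Minor-Free Workloads

We use the following consequence of [22, Theorem 1.2] and [23, Theorem 28]; see also [21].

> For every graph $J$ and $\delta>0$ there is an $h$ such that every $J$-minor-free graph has a random vertex set $U$ with two properties. Each vertex belongs to $U$ with probability at most $\delta$. Deleting $U$ always leaves a graph of treedepth at most $h$.

Treedepth at most $h$ means that there is a rooted forest on the vertices, with at most $h$ vertices on each root-to-leaf path, such that every edge of the graph joins an ancestor to a descendant.

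*Proof of Theorem 3, part 3.* Fix $\delta,\eta\in(0,1)$, and let $h$ be as above. Take $r\ge\max\{\ell,\ h+(h+1)\eta^{-h}\}$ and $\mu\in\mathcal P_r$.

**Step 1: delete a cheap set of queries.** Write $W=W'+W''$, where $W''$ consists of the rows whose scope meets $U$. Each row belongs to $W''$ with probability at most $\ell\delta$. By Jensen's inequality, $\mathbb E\,a_T(W'')\le\sqrt{\ell\delta}\,a_T(W)$. By (F2) and (2), we can therefore fix $U$ so that
$$\Psi_\mu(W'')\le\sum_T\sqrt{n_T}\,a_T(W'')\le\sqrt{\ell\delta D}\,\gamma(W).\tag{5}$$
Also $\gamma(W')\le\gamma(W)$.

Join the trees of the treedepth forest under a dummy root, which carries no attribute. Let $P(v)$ be the path from the root to $v$, including $v$. Each scope of $W'$ is a clique, so it lies on such a path.

For a nonroot vertex $u$, let $I(u)$ be the set of rows of $W'$ whose scope meets the subtree of $u$. If neither of $u,u'$ is an ancestor of the other, then $I(u)$ and $I(u')$ are disjoint.

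**Step 2: form clusters.** Let $W^v$ be the sum of the nonzero $W'_T$ whose deepest vertex is $v$, with $T=\emptyset$ assigned to the root. Then $W^v$ depends only on $x_{P(v)}$. For nonroot $v$, it vanishes on rows whose scope omits $v$.

Let $M(v)$ be the sum of $\max_x\|W^u(x)\|$ over all $u$ in the subtree of $v$. Every function satisfies $\max_x\|F(x)\|\le\gamma(F)$. Thus (2), applied to $W'$, gives $M(\text{root})\le\sqrt D\gamma(W)$.

Put $e_v=\sqrt{d^h\eta}\,M(v)$. Each vertex lies in at most $h+1$ subtrees, so
$$\sum_ve_v\le(h+1)\sqrt{d^h\eta D}\,\gamma(W).\tag{6}$$

Cut the edge from $v$ to its child $u$ whenever $M(u)\le\eta M(v)$. Call the resulting components *clusters*. Each vertex keeps at most $1/\eta$ children, so a cluster has at most $(h+1)\eta^{-h}$ vertices. Moreover,
$$\sum_{u\text{ a cut child of }v}M(u)^2\le\eta M(v)^2.\tag{7}$$
If the top vertex of a cluster $C$ has parent $v$, we say that $C$ *hangs from* $v$, and call $C\cup P(v)$ its *bag*. The root cluster is its own bag. Every bag has at most $r$ attributes.

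**Step 3: round and center.** Define a true distribution $\nu$ by sampling clusters from the top down. Sample the root cluster from $\mu$. Sample a cluster hanging from $v$ from the conditional law of $\mu$ given $x_{P(v)}$. Choose the attributes in $U$, and conditional laws on null events, arbitrarily. The path $P(v)$ lies in the bag of the cluster containing $v$. By induction, $\nu$ agrees with $\mu$ on every bag.

Put $W^C=\sum_{u\in C}W^u$. If $C$ hangs from $v$, define
$$Z^C=\mathbb E_\mu[W^C\mid x_{P(v)}],\qquad G^C=W^C-Z^C.$$
For the root cluster, let $G^C=W^C$. Each other $G^C$ has mean zero given all previously sampled attributes. Hence
$$\mathbb E_\nu\big[G^C(G^{C'})^\top\big]=0\qquad(C\ne C').\tag{8}$$

Let $Z_v$ be the sum of $Z^C$ over the clusters hanging from $v$. A summand with top vertex $u$ is supported on the rows $I(u)$, and has norm at most $M(u)$. By disjointness and (7), $\|Z_v(x)\|\le\sqrt\eta\,M(v)$.

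The function $Z_v$ depends only on $x_{P(v)}$, so it has at most $d^h$ values. By (F1),
$$\|Z_v\|_\mu=\|Z_v\|_\nu\le e_v,\qquad W'=\sum_CG^C+\sum_vZ_v.\tag{9}$$

**Step 4: the centered pieces are almost additive.** Let $G^{\ge C}$ be the sum of $G^{C'}$ over $C$ and all clusters below it. If $C$ has a nonroot top vertex $u$, this function is supported on $I(u)$ and has norm at most $2M(u)$.

Fix a cluster $C$. For $v\in C$, let $Y_v$ be the sum of $G^{\ge C'}$ over the clusters $C'$ hanging from $v$. Let $I_v$ be the union of $I(u)$ over the cut children $u$ of $v$. Then $Y_v$ is supported on $I_v$, and (7) gives $\|Y_v(x)\|\le2\sqrt\eta\,M(v)$.

Put $Y=\sum_{v\in C}Y_v$. The functions $G^{\ge C'}$ for the child clusters $C'$ of $C$ occupy disjoint rows. By (8) and (F5),
$$\|Y\|_\nu=\sum_{C'\text{ a child of }C}\|G^{\ge C'}\|_\nu .$$

If a row belongs to $I_v$, every vertex of $C$ in its scope lies on $P(v)$. Thus the restriction of $W^C$ to the rows $I_v$ depends only on $x_{P(v)}$. Its values span a subspace of $\mathbb R^{I_v}$ of dimension at most $d^h$. Let $Q_v$ be the orthogonal projection onto this subspace, and put
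$$Y'=\sum_{v\in C}(Y_v-Q_vY_v).$$
By (F1), $\|Q_vY_v\|_\nu\le2e_v$, so $\|Y-Y'\|_\nu\le2\sum_{v\in C}e_v$.

Every value of $G^C$ is a linear combination of values of $W^C$, and is therefore orthogonal to every value of $Y'$. Also $\mathbb E_\nu[G^CY'^\top]=0$ by (8). Apply (F5) to $G^C+Y'$, and use the triangle inequality twice. This gives
$$\|G^{\ge C}\|_\nu=\|G^C+Y\|_\nu\ge\|G^C\|_\nu+\sum_{C'\text{ a child of }C}\|G^{\ge C'}\|_\nu-4\sum_{v\in C}e_v .$$
Summing over the clusters and using (9), we obtain
$$\sum_C\|G^C\|_\nu\le\Big\|\sum_CG^C\Big\|_\nu+4\sum_ve_v\le\|W'\|_\nu+5\sum_ve_v .$$

**Step 5: collect the errors.** Each $G^C$ depends only on its bag, so $\|G^C\|_\mu=\|G^C\|_\nu$. By (9) and (F2), $\Psi_\mu(W')\le\gamma(W)+6\sum_ve_v$. Together with (5), (6) and Lemma 1, this gives
$$\sqrt{\mathcal L_r}\le\Big(1+\sqrt{\ell\delta D}+6(h+1)\sqrt{d^h\eta D}\Big)\gamma(W).$$
Choose $\delta$ first, which determines $h$, and then choose $\eta$, so that the factor is at most $\sqrt{1+\varepsilon}$. ∎

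### B.4 Dense Workloads

*Proof of Theorem 3, part 4.* By (2), we have $b_S\le\Lambda k^{-|S|}$, where $\Lambda=\Delta\sqrt D\,\gamma(W)$. Fix $r\ge\ell$ and $\mu\in\mathcal P_r$.

**Step 1: condition on a few attributes.** This step is the standard argument of [18–20]. Let $i_1,i_2,\dots$ be independent uniform attributes. For $0\le s<r$, put
$$h_s=\mathbb E\,H(x_{i_{s+1}}\mid x_{i_1},\dots,x_{i_s}),$$
where entropies are computed under $\mu$. This sequence is nonincreasing and lies in $[0,\ln d]$. Among $\lfloor r/\ell\rfloor$ disjoint blocks of $\ell$ consecutive indices, one has a small drop. That is, some $s\le r-\ell$ satisfies $h_s-h_{s+\ell-1}\le2\ell\ln d/r$.

Let $R=\{i_1,\dots,i_s\}$. The conditional total correlation of a tuple $(j_1,\dots,j_t)$ is
$$\sum_{a=1}^tH(x_{j_a}\mid x_R)-H(x_{j_1},\dots,x_{j_t}\mid x_R).$$
It is nonnegative, and does not decrease when the tuple is extended. By the chain rule, its mean over $R$ and a uniform $\ell$-tuple is
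$$\ell h_s-\sum_{t=0}^{\ell-1}h_{s+t}\le\theta:=\frac{2\ell^2\ln d}r .$$
Fix an $R$ for which the mean over tuples is at most $\theta$.

Let $\nu$ draw $x_R$ from $\mu_R$, and then draw each remaining $x_i$ independently from $\mu(x_i\mid x_R)$. Conditional laws on null events are arbitrary. For $S$ disjoint from $R$ with $|S|\le\ell$, the total correlation of $S$ equals $\mathrm{KL}_S:=\mathrm{KL}(\mu_{R\cup S}\,\|\,\nu_{R\cup S})$. By Cauchy–Schwarz, for $1\le j\le\ell$,
$$k^{-j}\sum_{|S|=j,\ S\cap R=\emptyset}\sqrt{\mathrm{KL}_S}\le\sqrt\theta .\tag{10}$$

**Step 2: scopes that meet $R$.** There are at most $rk^{j-1}$ such scopes of size $j$. By (F1), each has $\|W[S]\|_\mu\le\sqrt D\,b_S$. Their total contribution to $\Psi_\mu(W)$ is at most
$$\ell\sqrt D\,\Lambda\,r/k.\tag{11}$$

**Step 3: center the other scopes.** For $i\notin R$, let $E_i$ now average $x_i$ under $\mu(x_i\mid x_R)$, and write $E_A=\prod_{i\in A}E_i$. For $S$ disjoint from $R$, define $G_S=\prod_{i\in S}(I-E_i)W[S]$. Expanding the product gives
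$$W[S]=G_S-\sum_{T\subsetneq S}(-1)^{|S\setminus T|}E_{S\setminus T}W[S].$$

Fix $T$ with $|T|=t$, and fix $j>t$. Let $Z_{T,j}$ be the sum of the $T$-terms over all such $S\supset T$ of size $j$. There are at most $k^{j-t}$ summands, and they occupy disjoint rows. Hence
$$\|Z_{T,j}(x)\|\le\Lambda k^{-j}k^{(j-t)/2}.$$
This function depends only on $x_{R\cup T}$, so it has at most $d^r$ values. There are at most $k^t$ choices of $T$. By (F1),
$$\sum_{T,j}\|Z_{T,j}\|_\mu\le\sum_{0\le t<j\le\ell}d^{r/2}\Lambda\,k^{-(j-t)/2}\le\ell^2d^{r/2}\Lambda/\sqrt k .\tag{12}$$

**Step 4: compare the centered pieces with the optimum.** The function $G_S$ depends only on $x_{R\cup S}$. Its values have norm at most $2^\ell b_S$. They lie in the span of the values of $W[S]$, which has dimension at most $D$.

Use the triangle inequality for the trace norm, and the Hellinger bound $\sum(\sqrt{\mu_{R\cup S}}-\sqrt{\nu_{R\cup S}})^2\le\mathrm{KL}_S$. These give
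$$\|G_S\|_\mu\le\|G_S\|_\nu+2^\ell\sqrt D\,b_S\sqrt{\mathrm{KL}_S}.$$
By (10) and $\mathrm{KL}_\emptyset=0$, the last terms sum to at most
$$\ell\,2^\ell\Lambda\sqrt{D\theta}.\tag{13}$$

Let $\xi_S$ be the witness of $G_S$ under $\nu$. It is supported on the rows with scope $S$, and $E_i\xi_S=0$ for every $i\in S$. If $S\ne S'$, averaging over an attribute in their symmetric difference shows that $\mathbb E_\nu\xi_S\xi_{S'}^\top=0$. Thus $\xi=\sum_S\xi_S$ satisfies $\mathbb E_\nu\xi\xi^\top\preceq I$.

Each term of $W[S]-G_S$ omits some attribute of $S$, and so is orthogonal to $\xi_S$ under $\nu$. By (F4),
$$\sum_S\|G_S\|_\nu=\mathbb E_\nu\langle\xi,W\rangle\le\gamma(W).$$

**Step 5: choose the level.** Adding (11)–(13) and applying Lemma 1 gives
$$\sqrt{\mathcal L_r}\le\left[1+\Delta\sqrt D\left(\ell\,2^\ell\sqrt{\frac{2D\ell^2\ln d}r}+\frac{\ell\sqrt D\,r}k+\frac{\ell^2d^{r/2}}{\sqrt k}\right)\right]\gamma(W).$$
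Choose $r_0$, and then $k_0$, so that the bracket at level $r_0$ is at most $\sqrt{1+\varepsilon}$ for all $k\ge k_0$. Set $r=\max\{r_0,k_0\}$. If $k\ge k_0$, then $\mathcal L_r\le\mathcal L_{r_0}\le(1+\varepsilon)\mathcal L_{\rm opt}$. Otherwise $r\ge k$, and $\mathcal L_r=\mathcal L_{\rm opt}$. ∎

### B.5 Hardness

We use the following result. It is proved in [16] for $\ell=2$. For general $\ell$ it follows from Khot and Saket [17], as recorded in [16].

> For each $\ell\ge2$ there is a $c'_\ell>0$ such that, for all sufficiently large $n$, it is NP-hard to approximate the optimum value of a CSP with arity $\ell$ and alphabet $[n]$ within a factor $c'_\ell\,n^{\ell-1}/\ln n$.

*Proof of Theorem 4.* Suppose the algorithm has ratio $\alpha$. Take a CSP with alphabet size $n=\lfloor d/2\rfloor$. Let $f_S(y)$ be the number of constraints with variable set $S$ that the assignment $y$ satisfies. Discard the sets with $f_S\equiv0$, and let $m$ be the number that remain. Put
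$$\mathrm{val}=\max_y\sum_Sf_S(y),\qquad\Phi=\sum_S\max_yf_S(y).$$
The number $\Phi$ is easy to compute, and $\mathrm{val}\le\Phi\le m\cdot\mathrm{val}$.

Give attribute $i$ the values $(y_i,s_i)\in[n]\times\{\pm1\}$, and use the queries
$$q_S(y,s)=\Big\lceil\sqrt{f_S(y)}\,\Big\rceil\prod_{i\in S}s_i .$$
They satisfy $f_S\le q_S^2\le4f_S$, which has two consequences.

(a) For any weights summing to 1, measuring the queries themselves shows that $\mathcal L_{\rm opt}\le4\,\mathrm{val}$.

(b) Let $y^*$ be an optimal assignment, and put $w^*_S=f_S(y^*)/\mathrm{val}$. Apply (F4) to the workload with weights $w^*$, taking $x=(y^*,s)$ with uniform $s$, and $\xi_S=\prod_{i\in S}s_i$. We get
$$\gamma(W)\ge\sum_S\sqrt{w^*_Sf_S(y^*)}=\sqrt{\mathrm{val}}.$$
Hence the vector $v$ of unweighted query variances of any matrix mechanism with privacy cost at most 1 satisfies $\langle w^*,v\rangle\ge\mathrm{val}$.

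Now run Hedge [25] over the $m$ queries. When it proposes a distribution $p_t$, call the assumed algorithm with weights $(p_{t,S}+1/m)/2$, and let $v_t$ be the returned variance vector. By (a),
$$\langle p_t,v_t\rangle\le8\alpha\,\mathrm{val},\qquad 0\le v_{t,S}\le8\alpha m\Phi .$$
Give Hedge the gains $v_t/(8\alpha m\Phi)\in[0,1]^m$. Its average regret after $N$ rounds is $O(\sqrt{\ln m/N})$. After $N=O(m^4\ln(2m))$ rounds, the average $\bar v$ of the vectors $v_t$ therefore satisfies $\max_S\bar v_S\le9\alpha\,\mathrm{val}$. By (b),
$$\max_S\bar v_S\ge\langle w^*,\bar v\rangle\ge\mathrm{val}.$$

We have approximated $\mathrm{val}$ within a factor $9\alpha$ in polynomial time. If $\alpha\le c_\ell d^{\ell-1}/\ln d$ for a sufficiently small $c_\ell$, the quoted hardness result implies P = NP. ∎
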